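# On the Solution of a System of Bilinear Equations with Arbitrary Input Variances

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A system of bilinear equations in two unknown vectors of dimensions $m$ and $n$ is considered. The coefficient matrices are i.i.d. and sub-Gaussian, and their entries are uncorrelated with arbitrary, unknown, positive variances. A polynomial-time iterative method is presented. For any fixed unknown vectors with a known bound on their entries, it recovers their product from noise-free data, with high probability and to any accuracy, using $O(\sqrt{mn(m+n)})$ equations up to a logarithmic factor. The variance ratio and the accuracy enter this number only through an iterated logarithm. If the unknown vectors have independent bounded entries with second moments bounded away from zero, $O((m+n)\log(m+n))$ equations suffice whatever the variances are. Error bounds for noisy data and two examples are given.**

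## I. INTRODUCTION

Bilinear equations appear whenever two groups of parameters enter a model through their products, as in Hammerstein identification or sensor calibration. The data are $n\times m$ matrices $A(i)=(a_{jk}(i))$, called the inputs, and the numbers

$$d_i=\mathbf y^{*T}A(i)\mathbf x^*+v_i,\qquad i=1,\dots,N, \tag{I.1}$$

where $\mathbf x^*\in\mathbf R^m$ and $\mathbf y^*\in\mathbf R^n$ are unknown and $v_i$ is noise. Only the product $X^*=\mathbf y^*\mathbf x^{*T}$ can be identified. With $\langle A,X\rangle=\operatorname{tr}A^TX$, the least squares problem is to minimize

$$J_N(X)=\frac1N\sum_{i=1}^N\big(d_i-\langle A(i),X\rangle\big)^2 \tag{I.2}$$

over matrices of rank one.

Bai and Liu [2] studied independent zero-mean entries whose variances $\sigma_{jk}^2$ are constant along each row, or along each column. They showed that the limiting cost then has a unique minimum, and that normalized alternating least squares reaches it in one step from almost every start. Without the variance condition the iteration can fail. Two guaranteed methods remain in [2]: over-parametrization [1], which needs $N\ge mn$, and elimination, which is practical only in small dimensions. Yet there are only $m+n-1$ free parameters. We ask whether the system can be solved efficiently from far fewer than $mn$ equations when the variance condition is dropped.

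Later work answers this when the variances are comparable. About $m+n$ equations, up to constants and logarithms, suffice for nuclear norm minimization [15], for randomly started alternating least squares [8], and for the absence of false local minima [12], [22]. These results assume isotropy or a bounded condition number. For general Gaussian inputs, the bound of [13] requires $N$ of order $(\sigma_{\max}/\sigma_{\min})^2(m+n)$, which exceeds $mn$ once the variances differ widely. Rescaling the unknowns only removes variation of the form $\sigma_{jk}=s_jt_k$. Algebraic methods are insensitive to the variances, but their polynomial-time guarantees require a fixed fraction of $mn$ equations [5].

The limiting cost is a weighted rank-one approximation problem. That problem is NP-hard in general [6]. It has been analyzed for weights spectrally close to constant [9], and for nearly exact data on a connected pattern [4].

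We prove three results, each with high probability, under Assumption 1.1 below.

1. Let the input entries be uncorrelated, with $\sigma_{\max}/\sigma_{\min}\le\kappa$, and let the unknown entries be bounded by one. Without noise, $X^*$ is found to accuracy $\varepsilon$ in polynomial time from $O(\sqrt{mn(m+n)}\,\log((m+n)L))$ equations, where $L$ is of order $\log(mn\kappa/\varepsilon)$.
2. If, in addition, the unknown entries are drawn independently with second moments bounded below, $O((m+n)\log(m+n))$ equations suffice. This number does not depend on the variances, and it is optimal up to the logarithm.
3. The same number suffices for uncorrelated rows with arbitrary covariance matrices, provided that the entries of $\mathbf y^*$ have comparable magnitudes.

To our knowledge, no earlier polynomial-time guarantee for these models combines $o(mn)$ equations with a less than polynomial dependence on the variance ratio. We do not know whether the first bound is optimal for efficient methods. With noise we bound the prediction error, and we do not claim to minimize (I.2) exactly.

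Throughout, $m,n\ge2$, $p=m+n$ and $\bar v=(\frac1N\sum v_i^2)^{1/2}$.

*Assumption 1.1:* The $A(i)$ are i.i.d. with zero mean and covariance $\Phi>0$. Writing $\|X\|_\Phi^2=\mathbf E\langle A(i),X\rangle^2$, there is a constant $K$ such that

$$\mathbf E\exp\big(\langle A(i),X\rangle^2/(K^2\|X\|_\Phi^2)\big)\le2\quad\text{for all }X\ne0.$$

The matrix $X^*$ is fixed, and the noise vector is independent of the inputs.

For independent Gaussian or uniform entries, $K$ is an absolute constant whatever the variances are. A nonzero mean is removed by subtracting the equations in pairs. The letter $C$ denotes constants that depend only on $K$.

Section II treats the third result, where the method is simplest, and develops the two main lemmas. Section III proves the first two results. Section IV contains examples.

## II. A SPECIAL CASE: ONE VECTOR WITH COMPARABLE ENTRIES

In this section different rows of $A(i)$ are uncorrelated, and row $j$ has an arbitrary covariance matrix $R_j>0$. Let $\hat R_j$ be its sample second moment matrix. The vector $\mathbf x^*$ is arbitrary, and for a known $B$,

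$$1\le|y_j^*|\le B,\qquad j=1,\dots,n. \tag{II.3}$$

We replace the numbers $y_j$, $1/y_j$ and $x_k$ by vectors $\alpha_j$, $\beta_j$ and $\gamma_k$ in a Euclidean space, subject to

$$|\alpha_j|\le B,\qquad|\beta_j|\le1,\qquad\alpha_j\cdot\beta_j=1. \tag{II.4}$$

Reciprocals are used in a similar way in self-calibration [11]. Put $\bar X_{jk}=\alpha_j\cdot\gamma_k$, and for a matrix $X$ define

$$V(X)=\sum_{j,k,l}(R_j)_{kl}\,(\gamma_k-X_{jk}\beta_j)\cdot(\gamma_l-X_{jl}\beta_j).$$

Let $\hat V$ be the same expression with $\hat R_j$ in place of $R_j$. Starting from any matrix $X_0$, the algorithm is

$$\begin{array}{l}\text{Minimize }J_N(\bar X)+\frac1{64}\hat V(X_t)\text{ subject to (II.4)},\\ \text{set }X_{t+1}=\bar X\text{ and repeat.}\end{array} \tag{II.5}$$

Each step is a semidefinite program in the Gram matrix of the $m+2n$ vectors.

Let $W$ be an $n\times m$ matrix of independent standard normal variables. The Gaussian width of a set $T$ of matrices is $w(T)=\mathbf E\sup_{D\in T}\langle W,D\rangle$. We use two standard facts.

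**(F1)** [20] If $Q$ is a $d_1\times d_2$ matrix with zero-mean jointly Gaussian entries, and $\mathbf EQQ^T$ and $\mathbf EQ^TQ$ have norm at most $\omega^2$, then $\mathbf E\|Q\|\le\omega\sqrt{2\log(d_1+d_2)}$.

**(F2)** [10], [21, Chapters 8 and 9] Let $G$ have $N$ independent, zero-mean, isotropic, $K$-sub-Gaussian rows, and let $\mathbf v$ be independent of $G$. Let $T$ contain $0$ and lie in the ball of radius $R$, and let $u\ge0$. Each of the following holds with probability at least $1-2e^{-u^2}$:

$$\sup_{D\in T}\big|\,|GD|-\sqrt N|D|\,\big|\le C(w(T)+uR),$$
$$\sup_{D\in T}|\mathbf v^TGD|\le C|\mathbf v|\,(w(T)+uR).$$

For a subspace $\mathcal L$ of $n\times m$ matrices, let $T(\mathcal L)$ be the set of matrices with entries $u_j\cdot\ell_{jk}$. Here $u_j$ and $\ell_{jk}$ are vectors of any common dimension, $|u_j|\le1$, $\sum_{j,k}|\ell_{jk}|^2\le1$, and each coordinate of the array $(\ell_{jk})$ is a matrix in $\mathcal L$.

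The first lemma explains why the variances do not matter. They will only determine $\mathcal L$, and the bound depends on $\mathcal L$ only through its dimension. The proof normalizes by leverage scores, as in [18].

*Lemma 2.1:* If $\dim\mathcal L\le p$, then $T(\mathcal L)$ lies in the Frobenius unit ball and $w(T(\mathcal L))\le C\sqrt{p\log p}$. The same holds with rows and columns exchanged.

*Proof:* The first claim is the Cauchy–Schwarz inequality. Take an orthonormal basis $E_1,\dots,E_q$ of $\mathcal L$. Let $B_j$ be the $m\times q$ matrix whose columns are the $j$th rows of $E_1,\dots,E_q$, and put $t_j=1+\|B_j\|_F^2$. Then

$$\sum_jB_j^TB_j=I,\qquad\sum_jt_j=n+q.$$

Let $Q$ be the $n\times q$ matrix with $j$th row $t_j^{-1/2}W_jB_j$, where $W_j$ is row $j$ of $W$. We have

$$\mathbf EQQ^T=\operatorname{diag}(\|B_j\|_F^2/t_j)\le I,\qquad\mathbf EQ^TQ=\sum_jB_j^TB_j/t_j\le I.$$

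Let $D\in T(\mathcal L)$, and let $c^{s}\in\mathbf R^q$ represent coordinate $s$ of $(\ell_{jk})$ in this basis. Then $\sum_s|c^s|^2\le1$ and

$$\langle W,D\rangle=\sum_s\sum_j\sqrt{t_j}\,u_j^s\,(Qc^s)_j\le\sqrt{n+q}\,\|Q\|.$$

Now apply (F1). ■

The second lemma turns a width bound into a contraction.

*Lemma 2.2:* Fix a matrix $X^\circ$, a number $\lambda\ge\sqrt p$, and a set $T\ni0$ in the Frobenius ball of radius $\lambda/\sqrt p$ with $w(T)\le\lambda$. Under Assumption 1.1, if $N\ge C\lambda^2$, the following two statements hold with probability at least $1-5e^{-p}$.

1) $\frac12R_j\le\hat R_j\le2R_j$ for all $j$.

2) Whenever matrices $X,X'$ and numbers $s,\eta\ge0$ satisfy $\Phi^{1/2}(X'-X^\circ)\in sT$ and

$$J_N(X')+\frac{s^2}{256}\le J_N(X^\circ)+\frac1{16}\|X-X^\circ\|_\Phi^2+\eta^2, \tag{II.6}$$

we have

$$\|X'-X^\circ\|_\Phi\le\frac12\|X-X^\circ\|_\Phi+C\Big(\frac{\lambda\bar v}{\sqrt N}+\|X^\circ-X^*\|_\Phi+\eta\Big).$$

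*Proof:* For 1), apply (F2) to each whitened row, with the unit ball of $\mathbf R^m$ and $u^2=2p$. The total failure probability is at most $2ne^{-2p}\le e^{-p}$.

For 2), add to $T$ the unit vector along $\Phi^{1/2}(X^*-X^\circ)$, if this matrix is nonzero. Apply (F2) to the vectors $\Phi^{-1/2}A(i)$ with $u^2=p$. Let $\delta=C\lambda/\sqrt N$ be the resulting relative deviation. By the assumption on $N$ we may take $\delta\le1/16$. Write

$$a^2=\frac1N\sum_i\langle A(i),X'-X^\circ\rangle^2,\qquad e^2=\frac1N\sum_i\langle A(i),X^*-X^\circ\rangle^2.$$

Then $\|X'-X^\circ\|_\Phi\le a+\delta s$ and $e\le2\|X^*-X^\circ\|_\Phi$. Expanding the squares in (I.2) gives

$$J_N(X')-J_N(X^\circ)\ge a^2-2\delta\bar vs-2ea.$$

Use $2\delta\bar vs\le s^2/512+512\delta^2\bar v^2$ and $2ea\le a^2/2+2e^2$ in (II.6). This gives

$$\frac{a^2}2+\frac{s^2}{512}\le\frac1{16}\|X-X^\circ\|_\Phi^2+512\delta^2\bar v^2+2e^2+\eta^2.$$

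Since $(a+\delta s)^2$ is at most four times the left side, the claim follows. ■

*Theorem 2.1:* Consider the system (I.1) under Assumption 1.1, with uncorrelated rows and (II.3). If $N\ge CB^2p\log p$, then with probability at least $1-5e^{-p}$ the algorithm (II.5) satisfies, for every $X_0$ and every $t$,

$$\|X_t-X^*\|_\Phi\le2^{-t}\|X_0-X^*\|_\Phi+CB\bar v\sqrt{\frac{p\log p}N}.$$

*Proof:* Since $\alpha_j\cdot\beta_j=1$, every feasible point satisfies

$$\bar X_{jk}-X^*_{jk}=\alpha_j\cdot(\gamma_k-X^*_{jk}\beta_j).$$

The matrices $(\xi_k-X_{jk}^*\zeta_j)$, with $\xi\in\mathbf R^m$ and $\zeta\in\mathbf R^n$, form a subspace of dimension at most $p$. Let $\mathcal L$ be its image under $\Phi^{1/2}$. Because $\Phi^{1/2}$ acts on each row separately,

$$\Phi^{1/2}(\bar X-X^*)\in\sqrt{V(X^*)}\;T,\qquad T=B\cdot T(\mathcal L).$$

By Lemma 2.1 we may use Lemma 2.2 with $X^\circ=X^*$ and $\lambda=CB\sqrt{p\log p}$.

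Let $\hat\Delta$ be the norm of $X_t-X^*$ computed with $\hat R_j$ in place of $R_j$. The scalars $y_j^*,1/y_j^*,x_k^*$ are feasible, and for them $\hat V(X_t)\le\hat\Delta^2$. Hence the minimizer satisfies

$$J_N(X_{t+1})+\tfrac1{64}\hat V(X_t)\le J_N(X^*)+\tfrac1{64}\hat\Delta^2.$$

Also $\hat V(X^*)\le2\hat V(X_t)+2\hat\Delta^2$, because $|\beta_j|\le1$. Therefore

$$J_N(X_{t+1})+\tfrac1{128}\hat V(X^*)\le J_N(X^*)+\tfrac1{32}\hat\Delta^2. \tag{II.7}$$

By part 1) of Lemma 2.2, this implies (II.6) with $s^2=V(X^*)$ and $\eta=0$. Apply part 2) at each step and sum the geometric series. ■

## III. GENERAL CASES

We now remove (II.3), so the unknown entries may vanish or have very different sizes. Throughout this section Assumption 1.1 holds, the entries of $A(i)$ are uncorrelated with arbitrary variances $\sigma_{jk}^2>0$, and

$$|x_k^*|\le1,\qquad|y_j^*|\le1.$$

Any known bound on the unknowns can be brought to this form by scaling. We write $\sigma=(\sigma_{jk})$ and use $\odot$ for the entrywise product, so that $\|X\|_\Phi=\|\sigma\odot X\|_F$.

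### A. Relaxed Iterative Algorithm

Fix a precision $L\ge1$. Let $\Omega$ be the disjoint union of the $2L$ intervals $\pm[2^{-l-1},2^{-l}]$, $l=0,\dots,L-1$, called cells. For such a cell $I$ and a point $t\in I$, write $[I]=[t]=2^{-l}$. Thus $[t]/2\le|t|\le[t]$. Let $\mathcal F$ be the space of functions on $\Omega$ that, on each cell, are linear combinations of

$$1,\qquad t,\qquad1/t,\qquad\cos\log|t|,\qquad\sin\log|t|. \tag{III.8}$$

Consider a family $\nu=(\nu_{jk})$ of probability distributions of a pair $(y,x)\in\Omega\times\Omega$, and write $E_{jk}$ for expectation under $\nu_{jk}$. Let $\mathcal P$ be the set of families for which there are linear maps $U_j,U_k'$ from $\mathcal F$ to a Euclidean space such that

$$|U_jf+U_k'g|^2=E_{jk}\big(f(y)+g(x)\big)^2\quad\text{for all }j,k\text{ and }f,g\in\mathcal F. \tag{III.9}$$

By polarization, $E_{jk}f(y)g(x)=U_jf\cdot U_k'g$. Also, $E_{jk}f(y)^2$ does not depend on $k$, and we denote it by $E_jf(y)^2$. We define $E_k'g(x)^2$ in the same way.

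Every pair of vectors with entries in $\Omega$ defines an element of $\mathcal P$ by point masses. The construction is a continuous version of the basic semidefinite relaxation of [14]. The last two functions in (III.8) play the role of the phases in angular synchronization [17].

Define

$$\bar X_{jk}=E_{jk}\,yx,\qquad V(X)=\sum_{j,k}\sigma_{jk}^2E_{jk}(yx-X_{jk})^2.$$

Let $\hat V$ be the same expression with $\hat\sigma_{jk}^2=\frac1N\sum_ia_{jk}(i)^2$. Given a tolerance $\eta\ge0$ and any $X_0$, the algorithm is

$$\begin{array}{l}\text{Minimize }J_N(\bar X)+\frac1{64}\hat V(X_t)\text{ over }\mathcal P\text{, to within }\eta^2,\\ \text{set }X_{t+1}=\bar X\text{ and repeat.}\end{array} \tag{III.10}$$

The same data are used at every step.

For the analysis, obtain $\mathbf y^\circ,\mathbf x^\circ$ from $\mathbf y^*,\mathbf x^*$ by raising every magnitude below $2^{-L}$ to $2^{-L}$, keeping signs and counting zero as positive. Put $X^\circ=\mathbf y^\circ\mathbf x^{\circ T}$. From now on $V$ without an argument means $V(X^\circ)$. Let

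$$T=\big\{\sigma\odot(\bar X-X^\circ)/\sqrt V:\ \nu\in\mathcal P,\ V>0\big\}\cup\{0\}.$$

This set does not depend on the data.

*Lemma 3.1:* Suppose $w(T)\le\lambda$, $\lambda\ge\sqrt p$ and $N\ge C\lambda^2$. With probability at least $1-5e^{-p}$, the algorithm (III.10) satisfies, for all $X_0$, $\eta$ and $t$,

$$\|X_t-X^*\|_\Phi\le2^{-t}\|X_0-X^*\|_\Phi+C\Big(\frac{\lambda\bar v}{\sqrt N}+2^{-L}\|\sigma\|_F+\eta\Big). \tag{III.11}$$

*Proof:* By Jensen's inequality, $T$ lies in the unit ball, and $\sigma\odot(\bar X-X^\circ)\in\sqrt V\,T$ for every $\nu\in\mathcal P$. Let $\hat\Delta=\|\hat\sigma\odot(X_t-X^\circ)\|_F$. The point masses at $(y_j^\circ,x_k^\circ)$ have $\hat V(X_t)=\hat\Delta^2$, and every $\nu$ has $\hat V(X^\circ)\le2\hat V(X_t)+2\hat\Delta^2$. So (II.7) holds with $X^\circ$ in place of $X^*$ and with $\eta^2$ added on the right.

The $\hat\sigma_{jk}^2$ are the diagonal entries of the $\hat R_j$, so part 1) of Lemma 2.2 gives (II.6) with $s^2=V$. Iterate part 2), and use $\|X^\circ-X^*\|_\Phi\le2^{1-L}\|\sigma\|_F$. ■

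It remains to bound $w(T)$ uniformly in the variances.

### B. Arbitrary Parameters

*Theorem 3.1:* For all variances and all $\mathbf x^*,\mathbf y^*$ as above, $w(T)\le\lambda$ with

$$\lambda^2=C\sqrt{mn(m+n)}\,\log(pL).$$

Hence (III.11) holds with probability at least $1-5e^{-p}$ when $N\ge C\lambda^2$.

*Proof:* Fix $\nu\in\mathcal P$. For the entry $(j,k)$ write

$$z=\sigma_{jk}yx,\quad z^\circ=\sigma_{jk}X_{jk}^\circ,\quad\theta=\log|y/y_j^\circ|,\quad\varphi=\log|x/x_k^\circ|.$$

Then $\theta+\varphi=\log|z/z^\circ|$. Define $\psi$ by

$$z-z^\circ=z^\circ\sin(\theta+\varphi)+\psi. \tag{III.12}$$

We have, pointwise,

$$2\,|z^\circ|\,\Big|\sin\frac{\theta+\varphi}2\Big|\le4|z-z^\circ|,\qquad|\psi|\le C\frac{(z-z^\circ)^2}{|z^\circ|}. \tag{III.13}$$

If $|z/z^\circ-1|\le\frac12$, these follow from Taylor's formula. Otherwise they follow from $|z^\circ|<2|z-z^\circ|$ and $|\sin|\le1$. We bound the two terms of (III.12) separately.

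*The first term.* Consider the pairs of functions in $\mathcal F$

$$f_j=(\cos\theta,-\sin\theta),\qquad h_j=(\sin\theta,\cos\theta),\qquad g_k=(\cos\varphi,\sin\varphi).$$

They satisfy $h_j\cdot f_j=0$, $h_j\cdot g_k=\sin(\theta+\varphi)$ and $|g_k-f_j|=2|\sin\frac{\theta+\varphi}2|$. Applying $U_j$ and $U_k'$ to each component gives

$$E_{jk}\,z^\circ\sin(\theta+\varphi)=U_jh_j\cdot\ell_{jk},\qquad\ell_{jk}=\sigma_{jk}X_{jk}^\circ(U_k'g_k-U_jf_j).$$

Here $|U_jh_j|=1$, and $\sum|\ell_{jk}|^2\le16V$ by (III.9) and (III.13). This matrix therefore lies in $4\sqrt V\,T(\mathcal L)$, where $\mathcal L$ consists of the matrices $(\sigma_{jk}X^\circ_{jk}(\xi_k-\zeta_j))$. By Lemma 2.1, it contributes at most $C\sqrt{p\log p}$ to $w(T)$.

*The second term.* We bound its large entries in the $\ell_1$ norm and its small entries by a spectral norm. A split of this kind also gives the exponent $3/2$ in distribution-free matrix completion [16].

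For $\tau>0$, let $\chi_{jk}=1$ if $|z^\circ|\le\tau$ and $\chi_{jk}=0$ otherwise. Put

$$\psi_\tau=\chi_{jk}\Big(z\,\mathbf 1\{\sigma_{jk}[y][x]\le8\tau\}-z^\circ-z^\circ\sin(\theta+\varphi)\Big).$$

We claim that $|\psi-\psi_\tau|\le C(z-z^\circ)^2/\tau$. If $\chi_{jk}=0$, this follows from (III.13). If $\chi_{jk}=1$, the difference vanishes unless $\sigma_{jk}[y][x]>8\tau$, when it equals $z$. In that case $|z|>2\tau\ge2|z^\circ|$, so $|z-z^\circ|\ge|z|/2>\tau$, and the claim follows. Consequently,

$$\sum_{j,k}W_{jk}E_{jk}(\psi-\psi_\tau)\le C\|W\|_{\max}V/\tau, \tag{III.14}$$

where $\|W\|_{\max}=\max|W_{jk}|$.

Let $P_\tau$ be the matrix with rows $(j,I)$ and columns $(k,I')$, where $I,I'$ are cells, and with entries

$$\chi_{jk}W_{jk}\,\sigma_{jk}[I][I']\,\mathbf 1\{\sigma_{jk}[I][I']\le8\tau\}.$$

Let $Q_\tau$ be the $n\times m$ matrix with entries $\chi_{jk}W_{jk}\sigma_{jk}X_{jk}^\circ$. With $e_I(t)=\mathbf 1_I(t)\,t/[I]$, we have

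$$\begin{aligned}\sum_{j,k}W_{jk}E_{jk}\psi_\tau={}&\sum_{j,I,k,I'}(P_\tau)_{(j,I),(k,I')}\;U_je_I\cdot U_k'e_{I'}\\&-\sum_{j,k}(Q_\tau)_{jk}\big(1+U_jh_j\cdot U_k'g_k\big).\end{aligned}$$

Since $\sum_I|U_je_I|^2\le1$ and $\sum_{I'}|U_k'e_{I'}|^2\le1$, and since $U_jh_j$ and $U'_kg_k$ are unit vectors,

$$\sum_{j,k}W_{jk}E_{jk}\psi_\tau\le\tau\sqrt{mn}\;\Xi,\qquad\Xi=\sup_{\tau>0}\frac{\|P_\tau\|+2\|Q_\tau\|}\tau. \tag{III.15}$$

To bound $\Xi$, note that block $(j,k)$ of $P_\tau$ is $W_{jk}$ times a fixed nonnegative matrix. Its row and column sums are geometric sums bounded by $32\tau$, so its norm is at most $32\tau$. Thus (F1) applies to $P_\tau/\tau$ and to $Q_\tau/\tau$ with $\omega^2\le Cp$.

As functions of $\tau$, the matrices $P_\tau$ and $Q_\tau$ are right-continuous step functions that vanish near zero and have at most $2mnL$ jumps. The supremum in (III.15) is therefore attained at a jump. Apply (F1) to the block diagonal matrix formed from $P_\tau/\tau$ and $Q_\tau/\tau$ at all the jumps. This gives $\mathbf E\,\Xi\le C\sqrt{p\log(pL)}$.

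Finally, add (III.14) and (III.15) and minimize over $\tau$:

$$\sum_{j,k}W_{jk}E_{jk}\psi\le C\sqrt V\,\big(\sqrt{mn}\,\|W\|_{\max}\,\Xi\big)^{1/2}.$$

The last factor does not depend on $\nu$. Since $\mathbf E\|W\|_{\max}\le C\sqrt{\log p}$, the Cauchy–Schwarz inequality bounds its mean by $C(mnp)^{1/4}\sqrt{\log(pL)}$. This also dominates the contribution of the first term, because $p\le mn$. Lemma 3.1 completes the proof. ■

### C. Typical Parameters

For most parameters the same algorithm needs far fewer equations. Let $0<b\le1$. Call $(\mathbf x^*,\mathbf y^*)$ *$(b,h)$-spread* if there is a matrix $\rho$, with $0\le\rho_{jk}\le\sigma_{jk}$ and equal to $\sigma$ outside at most $h$ entries, such that for all $j$ and $k$ respectively,

$$\sum_k\rho_{jk}^2x_k^{*2}\ge b^2\sum_k\rho_{jk}^2,\qquad\sum_j\rho_{jk}^2y_j^{*2}\ge b^2\sum_j\rho_{jk}^2. \tag{III.16}$$

The algorithm does not need to know $\rho$, $b$ or $h$.

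*Theorem 3.2:* If $(\mathbf x^*,\mathbf y^*)$ is $(b,h)$-spread, then for every $L$ we have $w(T)\le\lambda$ with

$$\lambda^2=C\big(h+b^{-6}p\log p\big).$$

Hence (III.11) holds with probability at least $1-5e^{-p}$ when $N\ge C\lambda^2$.

*Proof:* Condition (III.16) also holds for $\mathbf x^\circ,\mathbf y^\circ$. The matrix $(\sigma-\rho)\odot(\bar X-X^\circ)$ has norm at most $\sqrt V$ and is supported on at most $h$ fixed entries. It contributes at most $\sqrt h$ to $w(T)$. It remains to treat $\rho\odot(\bar X-X^\circ)$.

Put $r_j=\sum_k\rho_{jk}^2$ and $r_k'=\sum_j\rho_{jk}^2$. Define the following unions of cells, on which $y$ is too small or too large:

$$S_j=\{y:[y]\le\tfrac b2|y_j^\circ|\},\qquad G_j=\{y:[y]\ge\tfrac{16}b|y_j^\circ|\}.$$

Define $S_k'$ like $S_j$, with $x_k^\circ$ in place of $y_j^\circ$. We first show that $V$ controls the weight of these sets.

For $y\in S_j$, since $|x|\le1$,

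$$(yx-X_{jk}^\circ)^2\ge\tfrac12X_{jk}^{\circ2}-y^2x^2\ge y_j^{\circ2}\big(\tfrac12x_k^{\circ2}-\tfrac14b^2\big).$$

Multiply by $\rho_{jk}^2\mathbf 1_{S_j}(y)$, take expectations and sum. By (III.16), and by symmetry,

$$\sum_jr_jy_j^{\circ2}E_j\mathbf 1_{S_j}\le\frac{4V}{b^2},\qquad\sum_kr_k'x_k^{\circ2}E_k'\mathbf 1_{S_k'}\le\frac{4V}{b^2}. \tag{III.17}$$

If $y\in G_j$ and $x\notin S_k'$, then $|y_j^\circ|\le\frac b8|y|$ and $|x|\ge\frac b4|x_k^\circ|$. Hence $|yx-X_{jk}^\circ|\ge\frac b8|yx_k^\circ|$. As $|y|\le1$, we get, pointwise,

$$y^2x_k^{\circ2}\mathbf 1_{G_j}(y)\le\frac{64}{b^2}(yx-X_{jk}^\circ)^2+x_k^{\circ2}\mathbf 1_{S_k'}(x).$$

Multiply by $\rho_{jk}^2$, take expectations and sum. By (III.16) and (III.17),

$$\sum_jr_jE_j\,y^2\mathbf 1_{G_j}\le68V/b^4.$$

With $O_j=S_j\cup G_j$, these bounds give

$$\sum_jr_jE_j\max(y^2,y_j^{\circ2})\mathbf 1_{O_j}\le72V/b^4. \tag{III.18}$$

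Now let $f_j(y)=y/y_j^\circ$ and $g_j(y)=y_j^\circ/y$ outside $O_j$, and let both vanish on $O_j$. These functions belong to $\mathcal F$, with $|f_j|\le16/b$ and $|g_j|\le4/b$. We have the identity

$$yx-X_{jk}^\circ=x\cdot y\mathbf 1_{O_j}-x_k^\circ\cdot y_j^\circ\mathbf 1_{O_j}+f_j(y)\cdot y_j^\circ\big(x-x_k^\circ g_j(y)\big).$$

Multiply it by $\rho_{jk}$, take expectations, and write each of the three products as an inner product by (III.9).

In the first two terms, the vectors that represent $x$ and $x_k^\circ$ have norm at most one. We apply Lemma 2.1 with rows and columns exchanged, and with the subspace of matrices $(\rho_{jk}\zeta_j)$. By (III.18), each term contributes at most $Cb^{-2}\sqrt{p\log p}$ to $w(T)$.

The third term is $U_jf_j\cdot\ell_{jk}$, where $|U_jf_j|\le16/b$ and

$$\ell_{jk}=\rho_{jk}y_j^\circ\big(U_k'x-x_k^\circ U_jg_j\big).$$

Each coordinate of this array lies in the subspace of matrices $(\rho_{jk}y_j^\circ(\xi_k-x_k^\circ\zeta_j))$, whose dimension is at most $p$. Outside $O_j$, the function $y_j^\circ(x-x_k^\circ g_j)$ equals $g_j\cdot(yx-X_{jk}^\circ)$. On $O_j$ its magnitude is at most $|y_j^\circ|$. Thus

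$$\sum_{j,k}|\ell_{jk}|^2\le16V/b^2+72V/b^4\le88V/b^4.$$

By Lemma 2.1, this term contributes at most $Cb^{-3}\sqrt{p\log p}$. Add the contributions and apply Lemma 3.1. ■

*Corollary 3.1:* Fix any variances. Let the entries of $\mathbf x^*$ and $\mathbf y^*$ be independent random variables in $[-1,1]$ with second moments at least $2b^2$. Let the parameters and the noise be jointly independent of the inputs. If

$$N\ge Cb^{-6}(m+n)\log(m+n),$$

then (III.11) holds with $\lambda^2=Cb^{-6}p\log p$, with probability at least $1-p^{-2}-5e^{-p}$.

*Proof:* Let $q=\lceil12b^{-2}\log p\rceil$. Regard $\sigma$ as edge weights on the complete bipartite graph of rows and columns. For a vertex $u$, let $\tau_u$ be the largest $\tau$ such that $u$ belongs to a subgraph of minimum degree at least $q$ whose edges all have weight at least $\tau$. Put $\tau_u=0$ if there is no such subgraph. Define

$$\rho_{uu'}=\min(\sigma_{uu'},\tau_u,\tau_{u'}).$$

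The edges with $\rho<\sigma$ contain no subgraph of minimum degree at least $q$. Indeed, the lightest edge $uu'$ of such a subgraph would have $\tau_u,\tau_{u'}\ge\sigma_{uu'}$. Removing vertices of degree below $q$ one at a time shows that there are at most $qp$ such edges.

If $\tau_u=0$, condition (III.16) is trivial at $u$. Otherwise, every vertex $u'$ of the subgraph that defines $\tau_u$ has $\tau_{u'}\ge\tau_u$. So $u$ has at least $q$ edges with $\rho=\tau_u$, and none with a larger $\rho$.

The left side of (III.16) at $u$, divided by $\tau_u^2$, is then a sum of independent variables in $[0,1]$. Its mean is at least $2b^2q$, and at least twice the right side divided by $\tau_u^2$. By Chernoff's bound, the condition fails at $u$ with probability at most $e^{-b^2q/4}\le p^{-3}$.

The pair is therefore $(b,qp)$-spread with probability at least $1-p^{-2}$, and Theorem 3.2 applies. ■

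Standard normal parameters are covered as well. Divide them by $3\sqrt{\log p}$ and condition on the event that all entries lie in $[-1,1]$, which fails with probability at most $p^{-2}$. Then $b^2$ is of order $1/\log p$, and $N\ge Cp\log^4p$ suffices.

### D. Computation

*Theorem 3.3:*

1) For $\eta>0$, a step of (III.10) can be carried out in time polynomial in $m$, $n$, $N$, $L$, $|\log\eta|$ and the bit length of the data.

2) Suppose $v_i=0$, a bound $\kappa\ge\sigma_{\max}/\sigma_{\min}$ is given, and $0<\varepsilon<1$. Take

$$X_0=0,\qquad t=L=\lceil\log_2(C\sqrt{mn}\,\kappa/\varepsilon)\rceil,\qquad\eta=\varepsilon\hat\sigma_{\min}/C.$$

Let $\hat{\mathbf y}\hat{\mathbf x}^T$ be a best rank-one approximation of $X_t$ in the Frobenius norm. Under the hypotheses of Theorem 3.1, Theorem 3.2 or Corollary 3.1, and with the probability stated there,

$$\|\hat{\mathbf y}\hat{\mathbf x}^T-\mathbf y^*\mathbf x^{*T}\|_F\le\varepsilon.$$

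*Proof:* We use two facts about a convex body with known inner and outer balls [7, Chapter 4]. Approximate membership reduces in polynomial time to approximate linear optimization. Given approximate membership, a convex function can be minimized to any accuracy in polynomial time.

Rescale every cell to $[\frac12,1]$, which preserves the span of (III.8). Let $\mathcal H$ be the 13-dimensional span of the pairwise products of these five functions. The cost and (III.9) involve $\nu_{jk}$ only through the integrals of a basis of $\mathcal H\otimes\mathcal H$ over each pair of cells. Each such vector of integrals ranges over one fixed closed convex cone $\mathcal C\subset\mathbf R^{169}$, apart from the linear condition on the total mass.

Taking $f=1$ and $g=-1$ in (III.9) shows that all $U_j1$ and $U_k'1$ are the same unit vector. Form the Gram matrix of this vector and of the images, under every $U_j$ and $U_k'$, of the $10L$ cellwise basis functions with one cell indicator omitted. Condition (III.9) says that such a positive semidefinite matrix exists and is tied to the integrals by rational linear equations. A step thus minimizes a convex quadratic function over a convex set in a rational affine space of polynomial dimension. All coordinates are bounded by a constant.

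For an inner ball, take all $y_j,x_k$ independent, uniform over the cells and uniform within each cell. Every vector of integrals is then $(2L)^{-2}$ times a fixed interior point of $\mathcal C$. The retained functions of one variable have a covariance matrix at least $I/(CL^2)$, and different variables are uncorrelated. The smallest eigenvalue of the Gram matrix is therefore at least an inverse polynomial in $pL$. This gives an inner ball of inverse polynomial radius in the affine space.

Positive semidefiniteness is tested in polynomial time. Linear optimization over the section of $\mathcal C$ of mass one amounts to maximizing a function in $\mathcal H\otimes\mathcal H$ on $[\frac12,1]^2$. To accuracy $\epsilon$, a normalized such function can be replaced by its Taylor polynomial of degree $O(\log(1/\epsilon))$. A polynomial in two variables can be maximized on a square in polynomial time [3].

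The two facts now apply. Moving the output slightly towards the center of the inner ball makes it exactly feasible. Since $\bar X$ is bounded, rounding the data to polynomially many digits is absorbed in the tolerance. This proves 1).

For 2), note that $\|X^*\|_\Phi\le\|\sigma\|_F\le\sqrt{mn}\,\kappa\,\sigma_{\min}$. On the event of Lemma 2.2 we also have $\hat\sigma_{\min}\le\sqrt2\,\sigma_{\min}$. So (III.11) gives

$$\|X_t-X^*\|_F\le\|X_t-X^*\|_\Phi/\sigma_{\min}\le\varepsilon/2.$$

Passing to the best rank-one approximation at most doubles this error. ■

## IV. EXAMPLES

*Example 1:* Let $m=n=2q$, and split the rows and the columns into halves. The inputs are independent and Gaussian, with standard deviation $1$ on the two diagonal blocks and $\epsilon$ on the other two. There is no noise, and

$$\mathbf y^*=(1,\dots,1,\tfrac12,\dots,\tfrac12)^T,\qquad\mathbf x^*=(\tfrac12,\dots,\tfrac12,1,\dots,1)^T.$$

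Block weights of this kind are known to create false minima [19], [22]. Over-parametrization needs $N\ge n^2$ here. We compare three other methods.

Method 1: Alternating least squares can fail even for $N=\infty$, where the cost is $\|\mathbf y\mathbf x^T-X^*\|_\Phi^2$. Let $s_1,s_2$ be the sums of the two halves of $\mathbf y$. If one of them vanishes, a diagonal block of $\mathbf y\mathbf x^T$ has sum zero and the cost is at least $q^2/4$.

Negating the second halves of both true vectors gives $s_1s_2<0$ and cost $17\epsilon^2q^2/4$. This is below $q^2/4$ when $\epsilon\le1/5$. The cost does not increase along the segment of a least squares step, and normalization preserves the sign of $s_1s_2$. So from all starts near this point $s_1s_2$ stays negative, and the iterates cannot converge to $X^*$.

Method 2: Nuclear norm minimization can fail for every $N\le n^2/2$. The nuclear norm of $X^*$ is $5q/4$, while that of its block diagonal part is $q$. The coefficients in the diagonal blocks have rank $N$ almost surely. For fixed underlying normal variables, a correction of size $O(\epsilon)$ therefore turns the block diagonal part into an exact solution of $\langle A(i),X\rangle=d_i$. Hence $X^*$ is not a minimizer, with probability tending to one as $\epsilon\to0$.

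Method 3: The algorithm (II.5) applies with $B=2$, after writing $X^*=(2\mathbf y^*)(\mathbf x^*/2)^T$. For every $\epsilon>0$ and $N\ge Cn\log n$, it converges to $X^*$ from every initial estimate, with probability at least $1-5e^{-2n}$.

*Example 2:* The width bounds also apply to weighted rank-one approximation. Suppose the entries of $\mathbf x^*,\mathbf y^*$ lie in $\Omega$, and we observe

$$Y_{jk}=y_j^*x_k^*+W_{jk}/\sigma_{jk}$$

with arbitrary known $\sigma_{jk}>0$. Minimize $V(Y)$ over $\mathcal P$. Comparison with the point masses at the true parameters gives

$$V\le2\langle W,\sigma\odot(\bar X-X^*)\rangle\le2\sqrt V\sup_{D\in T}\langle W,D\rangle.$$

Therefore $\mathbf E\|\sigma\odot(\bar X-X^*)\|_F\le2w(T)$. For $m=n$, the raw data have weighted error of order $n$. Up to logarithms, one convex program reduces this to $n^{3/4}$ for all parameters, by Theorem 3.1. For parameters that are $(b,h)$-spread with fixed $b$ and $h=O(n\log n)$, Theorem 3.2 reduces it to $n^{1/2}$.
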